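# Near-oracle estimation of Poisson rates under simultaneous spatial and temporal changes, in polynomial time and without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

## Abstract

Counts over space and time are often modeled by a Poisson regression whose location coefficients form $K$ clusters along a given spanning tree and whose time effect has $J$ change points. It is shown that the expected counts can be estimated in polynomial time with Kullback–Leibler risk at most $(K+J)\Lambda^{\epsilon}$, for every fixed $\epsilon>0$ and all large $\Lambda$. Here $\Lambda$ bounds the size of the panel, the total exposure, the covariates, the coefficients, the rates and their reciprocals, and there are at most $\exp\sqrt{\log\Lambda}$ covariates. Cells may be missing in any pattern, and space, time and covariates may be confounded in any way. The bound is minimax up to the factor $\Lambda^\epsilon$ whenever the model has an intercept and every location and period has exposure at least one. It extends to any fixed number of crossed orderings and to overlapping space–time windows. The estimator returns rates and not a partition. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time method can guarantee comparable accuracy while reporting only $O(K+J)$ changes.

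## 1. Introduction

Disease registries record cases by area and by period. The underlying rates tend to be shared by neighboring areas and to shift at a few dates. An analysis has to separate these two kinds of change from each other and from covariate effects, and the data may separate them poorly. Registries open and close at different times, surveys travel from area to area, and covariates drift with both geography and the calendar.

Each kind of change has been studied extensively by itself. Fusion penalties were used for change points by Harchaoui and Lévy-Leduc (2010), and for clustered regression coefficients along a spanning tree by Li and Sang (2019). For one piecewise constant signal observed directly on a graph, Fan and Guan (2018) attain in polynomial time a risk proportional to the number of changes, up to a logarithm.

Zhang, Wang, Zhang and Zhang (2024) put both kinds of change into one Poisson regression and fit it with two concave fusion penalties. They fix the numbers of locations and change points, and impose conditions on eigenvalues, expected counts and jump sizes. They then prove that some local minimizer behaves like the oracle estimator that knows the structure. With $K$ clusters, $J$ change points and a fixed number of covariates, the oracle's total deviance is of order $K+J$. Their result leaves open whether an efficient procedure can reach this accuracy.

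The published tools that we know do not settle the question.

- Penalized additive fits are typically analyzed under incoherence or compatibility conditions (for example, van de Geer and Muro, 2014). On ill-conditioned designs, separable concave penalties can have poor local minima (Zhang, Wainwright and Jordan, 2017).
- Recursive partitioning (Donoho, 1997; Chatterjee and Goswami, 2021) must fit every combination of a cluster and a time segment separately. It therefore pays for $K(J+1)$ pieces.
- Efficient algorithms for ill-conditioned sparse linear regression need small treewidth (Kelner et al., 2021), few outlying eigenvalues (Kelner et al., 2023), or a random support (Chandrasekaran et al., 2025). For general designs, there is evidence that efficient methods must pay at least the square of the sparsity (Buhai et al., 2024; Kelner et al., 2024).

Counts add a further difficulty. The information in a cell is its unknown mean, so even the effective design is unknown.

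In this work, we show that crossing several kinds of change causes no polynomial loss. Assuming only polynomial bounds on magnitudes and a subpolynomial number of covariates, we construct a polynomial-time estimator of the means whose risk is the total number of changes times an arbitrarily small power of the problem size. The result holds for any fixed number of orderings, such as space, time and age, and for rates that vary over a polynomial range. We also show that the corresponding guarantee for an estimator that lists the clusters and change points is NP-hard to achieve.

Several ingredients are borrowed. Finding a small dense set from a slowly mixing walk follows Arora, Barak and Steurer (2015). Inclusion–exclusion over resolvents is adapted from the spectral theory of $N$-body operators (Reed and Simon, 1978, Section XIII.5). Using the current fit as a new covariate comes from Kelner et al. (2023). Comparing real with simulated events follows Gutmann and Hyvärinen (2010) and Baddeley et al. (2014), and the leave-one-out step follows Haussler et al. (1994). The main new ingredient is the smoother of Lemma 5, which rests on the reduction step of Lemma 4.

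Section 2 gives the model and the algorithm, Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Methodology

### 2.1. Statistical model

For locations $i\le N$ and periods $t\le T$, the counts are independent, with
$$
y_{it}\sim\mathrm{Poisson}(\lambda_{it}),\qquad \lambda_{it}=n_{it}\mu_{it},\qquad
\log\mu_{it}=z_{it}^\top\alpha+x_{it}^\top\beta_i+\eta_t. \tag{1}
$$
The exposures $n_{it}\ge0$ and the covariates are known and nonrandom. Cells with $n_{it}=0$ are missing and are dropped. A spanning tree $\mathcal T$ of the locations is given. Let $K-1$ be the number of its edges across which $\beta_i$ changes, and let $J$ be the number of $t$ with $\eta_t\ne\eta_{t-1}$.

We work with a more general model. Let $\Omega$ be a finite set of cells with exposures $n_e>0$, covariates $u_e\in\mathbb R^d$, and $r$ arbitrary total orderings. The counts are independent and Poisson, with means $\lambda_e=n_e\mu_e$. Consider
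$$
\log\mu_e=\sum_{j=1}^r u_e^\top\theta^{(j)}_e. \tag{2}
$$
A *change* is a pair of cells, consecutive in the $j$th ordering, at which $\theta^{(j)}$ differs. Changes are counted over all $j$.

To write (1) in this form, take $u=(x,z,1)$. Order the cells once by period, and once by a depth-first preorder of $\mathcal T$, as in Madrid Padilla et al. (2018). Every branch of the tree is an interval of the preorder, so there are at most $2(K-1)+J$ changes.

The loss is the Kullback–Leibler divergence, summed over all cells:
$$
D(\lambda,\hat\lambda)=\sum_e\{\lambda_e\log(\lambda_e/\hat\lambda_e)-\lambda_e+\hat\lambda_e\}.
$$
It dominates the squared Hellinger distance $d_H^2(\lambda,\hat\lambda)=\sum_e(\lambda_e^{1/2}-\hat\lambda_e^{1/2})^2$.

### 2.2. Computation algorithm

Fix $\epsilon\in(0,1)$ and let $\Lambda$ be the size bound of Section 3. Put
$$
\ell=\log\Lambda,\qquad \kappa=\Lambda^{\epsilon/5},\qquad R=\lceil\ell^9\rceil .
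$$
The *scales* are the numbers $M=2^j$ with $0\le j<5\ell$.

For a set of points and a scale $M$, Lemma 5 constructs a smoothing matrix $S$ from the orderings and features of the points. This matrix reduces noise nearly as much as an average of $M$ observations does. It also nearly reproduces any signal with $k$ changes, once at most $\kappa kM$ points are left out. Write $\mathrm{soft}_\tau(a)=\mathrm{sign}(a)(|a|-\tau)_+$, applied entrywise.

**Algorithm 1.** Start from $\hat\mu\equiv1$, and write $\hat\lambda_e=n_e\hat\mu_e$. Assign each observed event to one of $R$ rounds, independently and uniformly. In each round:

1. Label the round's events $+1$. In every cell, simulate a $\mathrm{Poisson}(\hat\lambda_e/R)$ number of events and label them $-1$. Let $E$ be the set of all these points and $\xi$ the vector of labels. A point in cell $e$ has features $(u_e,\log\hat\mu_e)$. Points inherit the orderings of their cells, and ties are broken by independent uniform marks.
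2. Draw a scale $M$ uniformly, and put $\tau=\ell^{10}\sqrt{\kappa/M}$.
3. For each cell $e$ separately, add to $E$ one point in that cell with label $0$, and build $S$ for the enlarged set. Let $f_e$ be the entry of $S\,\mathrm{soft}_\tau(S\xi)$ at the added point, truncated to $[-1,1]$. If the enlarged set has more than $\Lambda^3$ points, put $f_e=0$.
4. Replace each $\hat\mu_e$ by $\hat\mu_e\exp(f_e/2)$, truncated to $[1/\Lambda,\Lambda]$.

Return $\hat\lambda$.

**Remark 1.** The algorithm does not use the number of changes. Its running time is polynomial in $\Lambda$ and the total count, in the usual real-arithmetic model with exact eigendecompositions.

## 3. Theoretical properties

The assumptions are the following.

**(C1)** There are at most $\Lambda$ cells, and $NT\le\Lambda$ in model (1). Moreover, $\sum_e n_e\le\Lambda$, $\|u_e\|_\infty\le\Lambda$, and $d\le\exp\sqrt{\log\Lambda}$.

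**(C2)** All rates lie in $[1/\Lambda,\Lambda]$, and all regression coefficients lie in $[-\Lambda,\Lambda]$.

These conditions bound magnitudes only. They place no restriction on eigenvalues, jump sizes or segment lengths, and the coefficients need not be identifiable.

Let $\mathcal M_k$ be the set of mean arrays of the form (2) that satisfy (C2) and have at most $k$ changes. Below, "large $\Lambda$" means $\Lambda\ge\Lambda_0$, where $\Lambda_0$ depends only on the quantities declared fixed.

**Theorem 1.** *Fix $r$ and $\epsilon$. Assume (C1), and let the true rates be any numbers in $[1/\Lambda,\Lambda]$. For large $\Lambda$, Algorithm 1 satisfies*
$$
\mathbb E\,D(\lambda,\hat\lambda)\le\inf_{k\ge1}\ \inf_{\lambda^\circ\in\mathcal M_k}\left\{24(\log\Lambda)^7D(\lambda,\lambda^\circ)+k\Lambda^\epsilon\right\}.
$$

**Corollary 1.** *Fix $\epsilon$, and assume (C1) and (C2). For large $\Lambda$, the following bounds are attained in polynomial time.*

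*(a) In model (1), $\mathbb E\,D(\lambda,\hat\lambda)\le(K+J)\Lambda^\epsilon$.*

*(b) Suppose instead that $NT\le\Lambda$ and*
$$
\log\mu_{it}=\sum_{j=1}^k u_{it}^\top\theta_j\,1\{i\in I_j,\ t\in T_j\},\qquad 1\le k\le\Lambda,
$$
*where the $I_j$ are unknown intervals of the preorder and the $T_j$ are unknown time intervals. The windows may overlap arbitrarily. Then $\mathbb E\,D(\lambda,\hat\lambda)\le k\Lambda^\epsilon$.*

Part (b) allows local outbreaks, and changes in covariate effects that are confined to one branch of the tree. The next theorem is a standard lower bound. It shows that part (a) is nearly optimal design by design.

**Theorem 2.** *Suppose that $x_{it}$ contains an intercept, that every location and every period has total exposure at least one, and that $\Lambda\ge3$. Let $1\le K\le N$ and $0\le J<T$. Over the parameters of (1) that satisfy (C2) and have at most $K$ clusters and $J$ change points, every estimator has maximal risk at least $(K+J)/128$.*

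The presence of either kind of change can be tested while adjusting for the other.

**Corollary 2.** *Fix $\epsilon$ and the number of covariates. Assume (1), (C1), (C2) and $K+J\le k$, with $k$ known. Let $\mathcal H_0$ consist of the arrays (1) with coefficients in $[-\Lambda,\Lambda]$, $K+J\le k$ and $J=0$. For large $\Lambda$, a polynomial-time test of $\lambda\in\mathcal H_0$ against $d_H^2(\lambda,\mathcal H_0)>9k\Lambda^\epsilon$ has both error probabilities at most $\Lambda^{-\epsilon/2}$. The same holds with $K=1$ in place of $J=0$.*

Listing the changes is harder than estimating the rates.

**Theorem 3.** *Fix $C\ge1$ and $\epsilon\in(0,1)$. Consider model (1) under (C1) and (C2), where $\mathcal T$ is a path, $z_{it}$ is absent, and $x_{it}\in\{(1,0),(1,1),(1,2)\}$. Suppose that an algorithm runs in time polynomial in $\Lambda$ and, given $k\ge K+J$, always returns with probability at least $1/2$ coefficients such that*
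$$
\hat K+\hat J\le Ck\qquad\text{and}\qquad D(\lambda,\hat\lambda)\le\Lambda^{1-\epsilon}.
$$
*Then $\mathrm{NP}=\mathrm{RP}$.*

**Remark 2.** Hardness of returning a sparse fit is known for other designs (Zhang, Wainwright and Jordan, 2014; Foster et al., 2015; Lin et al., 2026). Theorem 3 shows that it already occurs in model (1) with one three-valued covariate. Recovery of the clusters and change points themselves therefore needs assumptions beyond (C1) and (C2).

## 4. Conclusion and discussions

Under (C1) and (C2), the cost of estimating rates with simultaneous spatial and temporal changes is additive in the two numbers of changes, up to $\Lambda^\epsilon$, and this is attainable in polynomial time.

The result has three limits. First, its constants are very large, so it establishes what is computationally possible and is not a practical procedure. Second, it improves on fitting each cluster and segment separately when $K$ and $J$ grow like powers of $\Lambda$, but not when they are logarithmic. Third, $K$ counts pieces of the given tree, which can exceed the number of contiguous regions on the map.

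We do not know whether $\Lambda^\epsilon$ can be replaced by a power of $\log\Lambda$ in Theorem 1.

# Appendix

## A. Lemmas

Throughout, $\Lambda$ is large, constants depend only on $r$ and $\epsilon$, and $E$ is a set of at most $\Lambda^3$ points. A quantity is *moderate* if it is at most $\exp\{\sqrt\ell(\log\ell)^C\}$ for a constant $C$. This property survives products of boundedly many factors and powers of order $\log\ell$. Moderate quantities are $\Lambda^{o(1)}$.

A *type* is a nonempty subset of $\{1,\dots,r\}$. A *system* assigns to each type $A$ a partition $\mathcal P_A$ of $E$ into *$A$-blocks*, such that $\mathcal P_A$ refines $\mathcal P_I$ whenever $A\subseteq I$. Let $P_A$ be the matrix that averages within $A$-blocks. A matrix or subspace is *$A$-local* if it is a direct sum over the $A$-blocks.

For matrices, $|X|\le Y$ is meant entrywise and $\preceq$ is the semidefinite order. Matrices on a subset of $E$ are extended by zero in entrywise comparisons. A *contraction* has operator norm at most one. Put
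$$
L=\lceil480r2^r/\epsilon\rceil,\qquad s=\lceil L\log\ell\rceil+1,\qquad C_0=\exp(4L).
$$

### A.1. Lemma 1

**Lemma 1.** *Given $r$ partitions of $E$, one can compute in polynomial time a system in which $\mathcal P_{\{j\}}$ refines the $j$th partition and*
$$
(P_AP_{A'}P_A)^s\le C_0P_{A\cup A'}\qquad\text{for all incomparable types }A,A'. \tag{A.1}
$$
*For at least $3|E|/4$ points, each of the $r$ blocks of singleton type containing the point has at least $\kappa^{-1/2}$ times its original size.*

*Proof.* Start from the given partitions, with $\mathcal P_A=\{E\}$ for $|A|\ge2$.

*Step 1: Finding a set to split off.* Suppose that (A.1) fails on a block $b^*$ of type $I=A\cup A'$. The left side is positive semidefinite, so the inequality fails at a diagonal entry, say that of the point $e$.

Let $\mathsf E$ denote the average over $b^*$. Put $f_0=|b^*|1_e$, and obtain $f_1,f_2,\dots$ by applying $P_A$ and $P_{A'}$ alternately. Then $f_j\ge0$ and $\mathsf Ef_j=1$. The numbers $a_j=\log\mathsf Ef_j^2$ are nonincreasing and at most $3\ell$. The diagonal entry equals $\mathsf Ef_{s+1}^2/|b^*|$, so $a_s>4L$. Since $3\ell(1-1/L)^{s-1}\le3$, some $1\le j<s$ has $a_{j+1}\ge(1-1/L)a_j$.

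Write $a=a_j>4L$, $V=\exp a$ and $\gamma=\exp(-a/L)$. Let $f=f_j$, and let $f'$ be $f_{j+1}$ rescaled so that $\mathsf Ef'^2=V$. Then $(\mathsf Eff')^2=V\,\mathsf Ef_{j+1}^2\ge\gamma V^2$. By the Cauchy–Schwarz inequality,
$$
\mathsf E\min(f,f')^2\ge\frac{(\mathsf Eff')^2}{\mathsf E\max(f,f')^2}\ge\frac{\gamma V}2 .
$$
For $x_0=(\gamma V/4)^2$, we have $\mathsf E\min(f^2,x_0)\le\sqrt{x_0}=\gamma V/4$. The level sets $X_x=\{f^2>x\}$ and $Y_x=\{f'^2>x\}$ therefore satisfy
$$
\int_{x_0}^\infty|X_x\cap Y_x|\,dx\ge\frac{\gamma V|b^*|}4\ge\frac\gamma8\int_{x_0}^\infty(|X_x|+|Y_x|)\,dx .
$$
Hence, for some $x\ge x_0$, the set $U=X_x\cap Y_x$ is nonempty and
$$
|X_x|,|Y_x|\le8|U|/\gamma,\qquad |U|\le4|b^*|/(\gamma V).
$$
The last bound is Markov's inequality.

Split every block of every type contained in $I$ into its parts inside and outside $U$. The result is again a system. The number of blocks has increased, so (A.1) holds after at most $2^r|E|$ such splits.

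*Step 2: Bounding the shrinkage.* Let $\Phi_Q=\sum_{b\in\mathcal P_Q}|b|\log|b|$. Splitting $m$ points off a block $b$ lowers this sum by an amount between $m\log(|b|/m)$ and $m\{1+\log(|b|/m)\}$. Thus the split above lowers $\Phi_I$ by at least
$$
|U|(a-a/L-\log4)\ge a|U|/2 .
$$
One of $X_x,Y_x$ is a union of $A$-blocks and the other is a union of $A'$-blocks. So, for $j\in I$, the $\{j\}$-blocks meeting $U$ have total size at most $8|U|/\gamma$. By Jensen's inequality, $\Phi_{\{j\}}$ falls by at most
$$
|U|\{1+\log(8/\gamma)\}\le2a|U|/L .
$$
Every $\Phi_I$ is nonincreasing and lies in $[0,3\ell|E|]$. The total fall of $\Phi_{\{j\}}$ is therefore at most $12\cdot2^r\ell|E|/L$. This fall is the sum, over points, of the logarithm of the factor by which the point's block has shrunk. By Markov's inequality, the fraction of points for which some factor exceeds $\sqrt\kappa$ is at most $120r2^r/(\epsilon L)\le1/4$. ∎

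Lemmas 2–4 concern a system that satisfies (A.1).

### A.2. Lemma 2

Call $B'\subseteq E$ *$\sigma$-closed* if every block $b$ of every type satisfies $b\subseteq B'$ or $|b\cap B'|\le\sigma|b|$.

**Lemma 2.** *Let $1/\sigma\ge1$ be moderate. Every $B\subseteq E$ is contained in a $\sigma$-closed set whose size is at most a moderate multiple of $|B|$.*

*Proof.* Put $\sigma_1=\sigma$. For $2\le j\le r$, put $\rho_j=\sigma_{j-1}^2/2^{r+2}$ and $\sigma_j=\rho_j^{2s}/C_0$. All $1/\sigma_j$ are moderate.

Start from $B'=B$. Call an $A$-block $b$ eligible if $b\not\subseteq B'$ and $|b\cap B'|>\sigma_{|A|}|b|$. While eligible blocks exist, add to $B'$ one with the largest $|A|$. The final set is $\sigma$-closed. Let $Z_A$ be the union of the added $A$-blocks, and put $z_A=|Z_A|$.

When an $A$-block is added, its points already in $B'$ come from $B$ or from earlier blocks of some type $A'$. Types $A'\supseteq A$ contribute nothing. A type $A'\subsetneq A$ contributes at most $z_{A'}$ in total.

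Now let $A'$ be incomparable with $A$, put $I=A\cup A'$, and fix an $I$-block $b^*$ that meets $Z_A$. Let $X=Z_A\cap b^*$. Let $Y$ be the union of the $A'$-blocks added within $b^*$ before its last $A$-block was added. At that moment $b^*$ was neither contained in $B'$ nor eligible, so $|Y|\le\sigma_{|I|}|b^*|$. Jensen's inequality for the spectral measure and (A.1) give
$$
\|P_A1_Y\|^2=\langle1_Y,P_{A'}P_AP_{A'}1_Y\rangle\le|Y|\,(C_0|Y|/|b^*|)^{1/s}\le\rho_{|I|}^2|Y| .
$$
Hence $|X\cap Y|=\langle1_X,P_A1_Y\rangle\le\rho_{|I|}\sqrt{|X||Y|}$. Summing over blocks,
$$
\sigma_{|A|}z_A\le|B|+\sum_{A'\subsetneq A}z_{A'}+\sum_{A'\text{ incomparable with }A}\rho_{|A\cup A'|}\sqrt{z_Az_{A'}} .
$$
Choose $A$ to maximize $\sigma_{|A|}^2z_A$, and call the maximum $m$. The left side equals $m/\sigma_{|A|}$. The first sum is at most $m/(4\sigma_{|A|})$, because $\sigma_j\le\rho_j$. The second is at most $m/4$, because $|A|,|A'|<|A\cup A'|$. Therefore $m\le2|B|$, and $|B'|\le(1+2^{r+1}\sigma_r^{-2})|B|$. ∎

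### A.3. Lemma 3

**Lemma 3.** *Let $m$ and $\delta\in(0,1)$ be constants, and let $\Gamma\ge1$ be moderate. Let $H_1,\dots,H_m$ be contractions with $|H_j|\le\Gamma P_{A_j}$, and put $I=\bigcup_jA_j$. On each $I$-block, the product $H_1\cdots H_m$ has a moderate number of singular values above $\delta$.*

*Proof.* First consider a product $X$ of two contractions dominated by $\Gamma P_A$ and $\Gamma P_{A'}$. If the types are comparable, then $|X|\le\Gamma^2P_{A\cup A'}$.

Otherwise, put $\delta'=\delta/(2m)$. Let $Q_1$ and $Q_2$ project onto the left and right singular vectors of $X$ with singular values above $\delta'$. Both are $(A\cup A')$-local. We have
$$
Q_1\preceq(XX^\top/\delta'^2)^s,\qquad |XX^\top|\le\Gamma^4P_AP_{A'}P_A,
$$
and likewise for $Q_2$. By (A.1), their diagonal entries on a block $b^*$ are at most $\Gamma'/|b^*|$, where $\Gamma'=C_0(\Gamma^2/\delta')^{2s}$ is moderate. By the Cauchy–Schwarz inequality, the contraction $Q_1XQ_2$ is dominated by $\Gamma'P_{A\cup A'}$. It is within $\delta'$ of $X$ in operator norm.

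Applying this $m-1$ times shows that $H_1\cdots H_m$ is within $\delta/2$ of a matrix dominated by $\Gamma''P_I$, with $\Gamma''$ moderate. That matrix has squared Frobenius norm at most $\Gamma''^2$ on each $I$-block. By Weyl's inequality, the number in question is at most $4\Gamma''^2/\delta^2$. ∎

### A.4. Lemma 4

Under confounding, a small vector can be a sum of huge components that cancel. The next lemma shrinks the components by a constant factor, while the dimensions grow only additively.

A *state* consists of a set $E'\subseteq E$ and, for each type $A$, a matrix on $\mathbb R^{E'}$ with
$$
0\preceq H_A\preceq\mathrm{Id},\qquad |H_A|\le\Gamma_{|A|}P_A .
$$
Here $1\le\Gamma_1\le\dots\le\Gamma_r$ are moderate. The blocks and the matrices $P_A$ always refer to the whole of $E$. Define
$$
\mathcal N(v)=\inf\Big\{\sum_A\|\phi_A\|:\ v=\sum_AH_A^{1/2}\phi_A\Big\},
$$
with $\inf\emptyset=\infty$. Note that $\|v\|\le\mathcal N(v)$.

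**Lemma 4.** *Given a state, one can compute in polynomial time $I$-local subspaces $W_I\subseteq\mathbb R^{E'}$ with the following properties.*

*(a) On each $I$-block, $\dim W_I\le\operatorname{rank}H_I+m_{|I|}$. Here $m_1=0$, and for $j\ge2$ the number $m_j$ is moderate and depends on the state only through $\Gamma_{j-1}$.*

*(b) Let $\mathcal N'(v)=\inf\{\sum_I\|w_I\|:v=\sum_Iw_I,\ w_I\in W_I\}$. For a constant $C_2$ depending only on $r$,*
$$
\mathcal N'(v)\le\tfrac14\mathcal N(v)+C_2\|v\| .
$$

*Proof.* Put $c=16^{-r}/64$, and define
$$
F_I=\sum_{A\subseteq I}H_A,\quad F_I^-=F_I-H_I,\quad G_I=c(F_I+c)^{-1},\quad G_I^-=c(F_I^-+c)^{-1}.
$$
These matrices are $I$-local, and the last two are contractions. The space $W_I$ will be $G_I^-\operatorname{range}(H_I)$, enlarged in Step 3.

*Step 1: Old representations remain available.* For $w=H_I^{1/2}\phi$,
$$
w=G_I^-w+c^{-1}\sum_{A\subsetneq I}H_AG_I^-w .
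$$
The first term lies in $W_I$ and has norm at most $\|\phi\|$. Each $H_AG_I^-w$ has the form $H_A^{1/2}\phi'$ with $\|\phi'\|\le\|\phi\|$. Induction on $|I|$ gives $\mathcal N'\le C_1\mathcal N$, where $C_1$ depends only on $r$.

*Step 2: Splitting by type.* Let $v=\sum_Aw_A$ with $w_A=H_A^{1/2}\phi_A$. Write $F$ and $G$ for the matrices of the full type $\{1,\dots,r\}$. Then
$$
v=Gv+c^{-1}FGv,\qquad \mathcal N(c^{-1}FGv)\le2^r\|v\|/c. \tag{A.2}
$$
By inclusion–exclusion,
$$
Gw_A=\sum_{I\supseteq A}v_{IA},\qquad v_{IA}=\sum_{A\subseteq Q\subseteq I}(-1)^{|I\setminus Q|}G_Qw_A .
$$
For $A\subseteq Q$, we have $G_QH_AG_Q\preceq G_QF_QG_Q\preceq c\,\mathrm{Id}$. Hence
$$
\|v_{IA}\|\le2^r\sqrt c\,\|\phi_A\|. \tag{A.3}
$$

*Step 3: Placing each term.* Fix a constant $\delta>0$. We arrange that $v_{IA}$ is the sum of a vector in $W_I$ and an error with $\mathcal N\le\delta\|\phi_A\|$.

The resolvent identity
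$$
G_I-G_I^-=-c^{-1}G_I^-H_IG_I
$$
shows that $G_I-G_I^-$ maps into $W_I$. In particular $v_{AA}\in W_A$. For $A\subsetneq I$, it lets us replace $G_I$ by $G_I^-$ in $v_{IA}$.

Each resolvent that remains equals $\mathrm{Id}-F^*(F^*+c)^{-1}$, where $F^*$ is a sum of matrices $H_{A'}$ with $A'\subsetneq I$. Choose a polynomial $q$ within $4^{-r}\delta/2$ of $1/(x+c)$ on $[0,2^r]$, and replace $(F^*+c)^{-1}$ by $q(F^*)$. Since $\mathcal N(F^*w)\le2^r\|w\|$, the total error has $\mathcal N\le\delta\|\phi_A\|/2$.

Expand the polynomials. A term $H_{A_1}\cdots H_{A_m}w_A$ occurs, with the same coefficient, for exactly those $Q$ that contain $A\cup A_1\cup\dots\cup A_m$. It cancels in the alternating sum unless this union is $I$. A bounded number of terms survive. Each has a bounded coefficient and has the form $H_{A_1}^{1/2}X\phi_A$, where $m\ge1$ and
$$
X=H_{A_1}^{1/2}H_{A_2}\cdots H_{A_m}H_A^{1/2}.
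$$
Now $(X^\top X)^2=H_A^{1/2}YH_A^{1/2}$, where $Y$ is a product of boundedly many matrices $H_{A'}$. Their types are proper subsets of $I$ with union $I$. By Lemma 3, for every constant $\delta'>0$, the matrix $X$ has a moderate number of singular values above $\delta'$ on each $I$-block. The bound involves only $\Gamma_{|I|-1}$.

Let $X_0$ be the truncation of $X$ to these singular values, and add the range of $H_{A_1}^{1/2}X_0$ to $W_I$. Then $\mathcal N(H_{A_1}^{1/2}(X-X_0)\phi_A)\le\delta'\|\phi_A\|$. For small enough $\delta'$, these errors total at most $\delta\|\phi_A\|/2$. This proves the claim of Step 3, and also part (a).

*Step 4: Conclusion.* By (A.3), the part of $v_{IA}$ in $W_I$ has norm at most $(2^r\sqrt c+\delta)\|\phi_A\|$. Applying Step 1 to the errors,
$$
\mathcal N'(Gv)\le2^r\{2^r\sqrt c+(1+C_1)\delta\}\,\mathcal N(v).
$$
Since $4^r\sqrt c=1/8$, this is at most $\mathcal N(v)/4$ for small $\delta$. With (A.2), part (b) follows for $C_2=2^rC_1/c$. ∎

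### A.5. Lemma 5

Let the points of $E$ carry $r$ orderings and features in $\mathbb R^{d+1}$. A *$k$-change signal*, for $k\ge1$, is a vector given by the right side of (2) in these features, with at most $k$ changes and with each of its $r$ summands bounded in absolute value by $\Lambda^3$.

**Lemma 5.** *For each scale $M$, one can compute in polynomial time, from the orderings and features alone, a matrix $0\preceq S\preceq\mathrm{Id}$ with diagonal entries at most $\kappa/M$ and with the following property. For every $k$-change signal $g$ and every $B\subseteq E$, there is $B'\supseteq B$ such that*
$$
|B'|\le\kappa(|B|+kM),\qquad \|(\mathrm{Id}-S)(g1_{E\setminus B'})\|\le\ell^{-10}(\|g\|+1).
$$
*If $M>|E|$, then $B'=E$.*

*Proof.* If $M>|E|$, take $S=0$ and $B'=E$. Otherwise, we first construct $S$ on at least half of the points.

*Step 1: Construction.* Cut each ordering into consecutive blocks with sizes between $M$ and $2M$, and apply Lemma 1. Let $E'$ be the set of points all of whose blocks have size at least $M/\sqrt\kappa$. Then $|E'|\ge3|E|/4$.

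Let $W_{\{j\}}$ consist of the vectors on $E'$ that are linear in the features on each $\{j\}$-block. Put $W_I=\{0\}$ for $|I|\ge2$.

To *flatten* a family $(W_I)$, let $\Pi_I$ be the orthogonal projection onto $W_I$. Remove from $E'$ every point $e$ such that, for some $I$, we have $(\Pi_I)_{ee}>\Gamma_{|I|}/|b|$, where $b$ is the $I$-block of $e$. Let $H_I$ be the principal submatrix of $\Pi_I$ on the remaining points. This is a state, because the entries of a positive semidefinite matrix are bounded by its largest diagonal entry.

If $\mathrm{Res}$ denotes restriction to the remaining points, then $H_I=(\mathrm{Res}\,\Pi_I)(\mathrm{Res}\,\Pi_I)^\top$. So each $w\in W_I$ restricts to some $H_I^{1/2}\phi$ with $\|\phi\|\le\|w\|$. The new state therefore satisfies
$$
\mathcal N(\mathrm{Res}\,v)\le\mathcal N'(v). \tag{A.4}
$$

Flatten the initial family. Then, $n_0=\lceil8\ell\rceil$ times, apply Lemma 4 and flatten. The parameters are defined recursively by
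$$
d_1=d+1,\qquad \Gamma_j=2^{r+2}(n_0+1)d_j,\qquad d_{j+1}=d_j+n_0m_{j+1}.
$$
The recursion is well defined because $m_{j+1}$ depends only on $\Gamma_j$. All these numbers are moderate.

By Lemma 4(a), $W_I$ always has dimension at most $d_{|I|}$ on each block. In one flattening, type $I$ thus removes at most $|E|d_{|I|}/\Gamma_{|I|}$ points. At most $|E|/4$ points are removed in all, so finally $|E'|\ge|E|/2$.

In the final state, put
$$
F=\sum_AH_A,\qquad S=F(F+\ell^{-24})^{-1}.
$$
Then $S_{ee}\le\ell^{24}F_{ee}\le\ell^{24}2^r\Gamma_r\sqrt\kappa/M\le\kappa/M$. As in (A.3),
$$
\|(\mathrm{Id}-S)v\|\le\ell^{-12}\mathcal N(v). \tag{A.5}
$$

*Step 2: Approximation.* At most $2kM$ points lie in an original block that contains a change. Add them to $B$. Enlarge the result by Lemma 2 to a $\sigma$-closed set $B'$, with $\sigma=\ell^{-24}/\Gamma_r$.

For the $j$th state, let $a_j$ be the infimum of $\mathcal N(v)$ over vectors $v$ that equal $g$ on $E'\setminus B'$. Setting the coefficient of $g$ to zero on each original block that contains a change, and using (A.4), gives $a_0\le r\Lambda^{9/2}\le\Lambda^5$.

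Take such a vector $v=\sum_AH_A^{1/2}\phi_A$, with an optimal representation. Set $\phi_A$ to zero on every $A$-block contained in $B'$, and call the result $\tilde v$. It still equals $g$ on $E'\setminus B'$, and $\mathcal N(\tilde v)\le\mathcal N(v)$. On every other $A$-block, the diagonal entries of $H_A$ at points of $B'$ sum to at most $\sigma\Gamma_r$. Hence
$$
\|\tilde v1_{B'}\|\le\ell^{-12}\mathcal N(v). \tag{A.6}
$$
Apply Lemma 4(b) and (A.4) to $\tilde v$. This gives
$$
a_{j+1}\le\tfrac14a_j+C_2(\|g\|+\ell^{-12}a_j)\le\tfrac12a_j+C_2\|g\| .
$$
Therefore $a_{n_0}\le2C_2\|g\|+1$. In the final state, (A.5) and (A.6) yield
$$
\|(\mathrm{Id}-S)(g1_{E'\setminus B'})\|\le2\ell^{-12}(2C_2\|g\|+1).
$$

*Step 3: Covering all points.* Repeat the construction on $E\setminus E'$, with new blocks, until fewer than $M$ points remain. There are at most $5\ell$ repetitions. Restriction does not increase the number of changes.

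Let $S$ be the direct sum of the resulting matrices, with zero on the leftover points. Let the final $B'$ consist of the leftover points and the sets $B'\cap E'$ from all repetitions. It contains $B$, and its size is at most a moderate multiple of $|B|+kM$. Summing the errors completes the proof. ∎

### A.6. Lemma 6

**Lemma 6.** *Let $g$ be a $k$-change signal with $\|g\|_\infty\le2\ell$, and put $h^\circ=\tanh(g/2)$. Let the labels $\xi_e\in\{-1,1\}$ be independent with means $h_e$. At scale $M$, let $f_e$ be entry $e$ of $S\,\mathrm{soft}_\tau(S\xi)$, computed with $\xi_e$ replaced by $0$ and truncated to $[-1,1]$. Put $\mathcal G_M=\sum_e(2h_ef_e-f_e^2)$. With probability at least $1-\Lambda^{-4}$, the average of $\mathcal G_M$ over the scales is at least*
$$
\ell^{-6}\|h\|^2-\|h-h^\circ\|^2-\kappa^4k .
$$

*Proof.* Every row of $S$ has squared norm at most $\kappa/M=\ell^{-20}\tau^2$. By Hoeffding's inequality, with the stated probability, $\|S(\xi-h)\|_\infty\le\tau/4$ at all scales. We work on this event.

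*Step 1: The gain at any scale.* Put $\zeta_M=\mathrm{soft}_\tau(S\xi)$ and $v=S\zeta_M$. Then $\langle Sh,\zeta_M\rangle\ge\|\zeta_M\|^2$, so
$$
2\langle h,v\rangle-\|v\|^2\ge\|\zeta_M\|^2 .
$$
Truncating $v$ to $[-1,1]$ can only increase the left side. After truncation, each summand is a $4$-Lipschitz function of $v_e$.

Replacing $\xi_e$ by $0$ changes entry $e'$ of $S\xi$ by $|S_{e'e}|\le\tau/4$. It changes entry $e'$ of $\zeta_M$ by at most as much, and only if $|(Sh)_{e'}|>\tau/2$. There are at most $4\|h\|^2/\tau^2$ such $e'$. The resulting changes in $v_e$, summed over $e$, are thus at most
$$
\sum_{\text{such }e'}\ \sum_eS_{ee'}^2\le4\ell^{-20}\|h\|^2 .
$$
Consequently,
$$
\mathcal G_M\ge\|\zeta_M\|^2-16\ell^{-20}\|h\|^2. \tag{A.7}
$$

*Step 2: Some scale sees the signal.* Suppose that
$$
\|h\|^2\ge\ell^4\|h-h^\circ\|^2+\kappa^4k. \tag{A.8}
$$
The entries $g_e$ and $h_e^\circ$ have the same sign, and $2|h_e^\circ|\le|g_e|\le3\ell|h_e^\circ|$. Hence $\|h\|\le\|g\|\le6\ell\|h\|$.

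Let $B_M$ be the set given by Lemma 5 at scale $M$ for $B=\emptyset$. We have $\|g1_{B_1}\|^2\le4\ell^2\kappa k\le\|g\|^2/2$, while $B_M=E$ at the largest scale. There are at most $6\ell$ scales, so for some $M$,
$$
\|g1_{B_{2M}\setminus B_M}\|^2\ge\|h\|^2/(12\ell).
$$
Apply Lemma 5 again at this scale, with $B=B_M\cup B_{2M}$. It gives a set $B^+$ of size at most $4\kappa^2kM$. Put
$$
g^*=g1_{B^+\setminus B_M}=g1_{E\setminus B_M}-g1_{E\setminus B^+}.
$$
Then
$$
\|g^*\|\ge\frac{\|h\|}{\sqrt{12\ell}},\qquad \|(\mathrm{Id}-S)g^*\|\le14\ell^{-9}\|h\|,\qquad \langle h^\circ,g^*\rangle\ge\frac{\|g^*\|^2}{3\ell}.
$$
It follows that
$$
\|(Sh)1_{B^+}\|\ge\frac{\langle h,Sg^*\rangle}{\|g^*\|}\ge\Big(\frac{\ell^{-3/2}}{11}-\ell^{-2}-49\ell^{-17/2}\Big)\|h\| .
$$
Noise and thresholding reduce this norm by at most $2\tau|B^+|^{1/2}\le4\ell^{10}\kappa^{-1/2}\|h\|$, using (A.8). So $\|\zeta_M\|\ge\ell^{-2}\|h\|$.

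Whether or not (A.8) holds, we therefore have
$$
\sum_M\|\zeta_M\|^2\ge\ell^{-4}\|h\|^2-\|h-h^\circ\|^2-\kappa^4k .
$$
Averaging (A.7) over the scales proves the lemma. ∎

## B. Theorems

### B.1. Proof of Theorem 1

Fix $\lambda^\circ\in\mathcal M_k$, and put $\chi(a,b)=\sum_e(a_e-b_e)^2/(a_e+b_e)$. Then $\chi\le2d_H^2\le2D$.

By Poisson thinning, the counts in different rounds are independent, with means $\lambda_e/R$. Consider one round, conditionally on the earlier ones.

*Step 1: The labeled sample.* The points form a marked Poisson process with cell intensities $\nu_e=(\lambda_e+\hat\lambda_e)/R$. Given their cells and marks, the labels are independent, with means
$$
h_e=\frac{\lambda_e-\hat\lambda_e}{\lambda_e+\hat\lambda_e}=\tanh\Big(\tfrac12\log\frac{\lambda_e}{\hat\lambda_e}\Big).
$$
The log ratio is at most $2\ell$ in absolute value, and hence at most $3\ell|h_e|$. Therefore
$$
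D(\lambda,\hat\lambda)\le\sum_e(\lambda_e-\hat\lambda_e)\log(\lambda_e/\hat\lambda_e)\le3\ell\,\chi(\lambda,\hat\lambda). \tag{B.1}
$$

Because $\log\hat\mu$ is one of the features, $g=\log\mu^\circ-\log\hat\mu$ is a $k$-change signal on the points, and $\|g\|_\infty\le2\ell$. With $h^\circ=\tanh(g/2)$, each cell satisfies
$$
(\lambda+\hat\lambda)(h-h^\circ)^2=\frac{4\hat\lambda^2(\lambda-\lambda^\circ)^2}{(\lambda+\hat\lambda)(\lambda^\circ+\hat\lambda)^2}\le\frac{4(\lambda-\lambda^\circ)^2}{\lambda+\lambda^\circ}.
$$
For norms taken over the sampled points, it follows that
$$
\mathbb E\|h\|^2\ge\frac{D(\lambda,\hat\lambda)}{3\ell R},\qquad \mathbb E\|h-h^\circ\|^2\le\frac{8D(\lambda,\lambda^\circ)}R .
$$

*Step 2: From points to cells.* The Mecke formula (Last and Penrose, 2017, Chapter 4) states that a Poisson process $E$ with finite intensity measure $\nu$ satisfies
$$
\mathbb E\sum_{x\in E}\Psi(x,E\setminus\{x\})=\int\mathbb E\,\Psi(x,E)\,\nu(dx)
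$$
for bounded measurable $\Psi$. Take $\Psi=2hf-f^2$, where $f$ is the prediction that Algorithm 1 makes at an added point. The left side is then $\mathbb E\,\mathcal G_M$.

Since $\sum_e\nu_e\le2\Lambda^2$, we have $\mathbb E[|E|\,1\{|E|>\Lambda^3\}]=o(1)$. Also $|\mathcal G_M|\le3|E|$ and $\|h\|^2\le|E|$. So oversized samples and the exceptional event of Lemma 6 contribute $o(1)$. Lemma 6 now gives
$$
\mathbb E\sum_{e\in\Omega}\nu_e(2h_ef_e-f_e^2)\ge\frac{D(\lambda,\hat\lambda)}{3\ell^7R}-\frac{8D(\lambda,\lambda^\circ)}R-2\kappa^4k. \tag{B.2}
$$

*Step 3: The update.* Using $\exp x\le1+x+x^2$ for $|x|\le1$, multiplication by $\exp(f_e/2)$ lowers the loss by at least
$$
\sum_e\Big\{\tfrac12(\lambda_e-\hat\lambda_e)f_e-\tfrac14\hat\lambda_ef_e^2\Big\}\ge\frac R4\sum_e\nu_e(2h_ef_e-f_e^2).
$$
Truncation moves each fitted rate toward the true one, so it cannot raise the loss.

Let $D_j$ be the expected loss after $j$ rounds. By (B.2),
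$$
D_{j+1}\le\Big(1-\frac1{12\ell^7}\Big)D_j+2D(\lambda,\lambda^\circ)+R\kappa^4k .
$$
By (B.1), $D_0\le6\ell\Lambda^2$. Hence
$$
D_R\le6\ell\Lambda^2\exp(-\ell^2/12)+24\ell^7D(\lambda,\lambda^\circ)+12\ell^7R\kappa^4k .
$$
For large $\Lambda$, the first and last terms sum to at most $\kappa^5k=k\Lambda^\epsilon$. ∎

### B.2. Proofs of Corollaries 1 and 2

For Corollary 1(a), apply Theorem 1 with $r=2$, $k=2K+J$ and $\epsilon/2$.

For Corollary 1(b), put $m=\lceil4/\epsilon\rceil$ and $b=\lceil\Lambda^{1/m}\rceil$. Every interval is a disjoint union of at most $2bm$ intervals of the $b$-adic hierarchy, whose lengths are $1,b,\dots,b^m$. Every window is thus a disjoint union of at most $(2bm)^2$ products of such intervals.

The products with a given pair of lengths partition the cells. Define an ordering by listing these products one after another. This gives $r=(m+1)^2$ orderings, in which the log rate has the form (2). It has at most $8b^2m^2k$ changes, and its coefficients are bounded by $\Lambda^2$. Theorem 1, applied with $\Lambda^2$ and $\epsilon/8$, gives risk at most $32m^2k\Lambda^{3\epsilon/4}\le k\Lambda^\epsilon$.

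For Corollary 2, put $\rho=(k\Lambda^\epsilon)^{1/2}$. Corollary 1(a) with $\epsilon/2$ and Markov's inequality give $d_H(\lambda,\hat\lambda)\le\rho$ with probability at least $1-\Lambda^{-\epsilon/2}$.

Minimize $d_H(\hat\lambda,\cdot)$ over the members of $\mathcal H_0$ whose coefficients are multiples of $\Lambda^{-4}$. To do so, enumerate the coefficients shared by all cells, which take polynomially many values. For each value, the squared distance is a sum over locations if $J=0$, and a sum over periods if $K=1$. It can then be minimized by dynamic programming along the tree or the time axis. Reject when the minimum exceeds $2\rho$.

Suppose that $d_H(\lambda,\hat\lambda)\le\rho$. Under the null, rounding the true coefficients toward zero moves $\lambda$ by at most $1\le\rho$ in $d_H$, so the test accepts. Under the alternative, the triangle inequality shows that it rejects. ∎

### B.3. Proof of Theorem 2

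Let $m=\max(K,J+1)$. Divide the cells into $m$ groups, using $K$ connected pieces of the tree or $J+1$ time intervals. Group $j$ has exposure $w_j\ge1$. Independently for each group, give it the rate $1$ or $\{1+1/(2\sqrt{w_j})\}^2$, with equal probabilities.

Within a group, the two choices have squared Hellinger distance $1/4$. The divergence $D$ from the first to the second is at most $1/2$. By Pinsker's inequality, every rule picks the wrong choice with probability at least $1/4$. This applies to the rule that picks the choice nearer to $\hat\lambda$. When that rule errs, the group contributes at least $1/16$ to $d_H^2(\lambda,\hat\lambda)$. The Bayes risk is therefore at least $m/64\ge(K+J)/128$. ∎

### B.4. Proof of Theorem 3

We use the following result of Bellare et al. (1993), in the form stated by Arora et al. (1997). For every constant $c$, given sets $S_1,\dots,S_m$ and an integer $k_0$, it is NP-hard to distinguish two cases: the ground set is the disjoint union of $k_0$ of the sets, or every cover needs more than $ck_0$ of them. Take $c=3C$, and pad with empty sets so that $m\ge2$ is a power of two.

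*Step 1: The design.* Create a reference period $0$ and a period $j$ for each set. For each ground element, create a complete binary tree of new periods with leaves numbered $1,\dots,m$.

Linear equations on $\eta$ are imposed by new locations, each observed only in the stated periods.

- A location observed in $t$ and $t'$, with $x=(1,0)$ and log rates $0$ and $a$, imposes $\eta_{t'}-\eta_t=a$.
- A location observed in $t,t',t''$, with $x=(1,0),(1,1),(1,2)$ and log rates $0$, imposes $\eta_{t'}=(\eta_t+\eta_{t''})/2$.

In the tree of the element $\omega$, equate leaf $j$ with period $j$ if $\omega\in S_j$, and with period $0$ otherwise. Make each internal node the average of its children. Make the root exceed period $0$ by $1/m$. These equations amount to
$$
\sum_{j:\,\omega\in S_j}(\eta_j-\eta_0)=1\qquad\text{for every }\omega. \tag{B.3}
$$

Let $m_0$ be the number of periods and locations created so far, and place these locations on a path. For each set $j$, append $m_0$ pairs of adjacent locations. In each pair, the first is observed only in period $0$ and the second only in period $j$. Both have $x=(1,0)$ and log rate $0$.

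Give all $m_1$ observed cells the exposure $w$, and put $\Lambda=wm_1$ and $k=3m_0k_0$. The distribution of the counts is now fully specified. It can be simulated in polynomial time, with negligible error and without knowing a cover.

*Step 2: An exact cover gives a valid model.* Put $\eta_0=0$, and let $\eta_j$ indicate membership of $S_j$ in the cover. Then (B.3) holds, and the remaining coefficients can be chosen in $[-2,2]$. We have $K+J\le m_0+2m_0k_0\le k$. Conditions (C1) and (C2) hold for large $w$.

*Step 3: A good fit gives a small cover.* A fit with loss at most $\Lambda^{1-\epsilon}$ has $(\sqrt\mu-\sqrt{\hat\mu})^2\le m_1\Lambda^{-\epsilon}$ in every observed cell. For a polynomially large $w$, all its log rates are then within $\delta=1/(100m^2)$ of the prescribed ones.

Each imposed equation then holds to within $2\delta$. So (B.3) holds to within $2\delta m(2+\log_2m)<1/2$. It follows that the sets with $\hat\eta_j-\hat\eta_0>2\delta$ form a cover.

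For each such set, the two fitted intercepts differ in all of its $m_0$ pairs. If $\hat K+\hat J\le Ck$, the cover therefore has at most $3Ck_0$ sets.

Run the supposed algorithm on simulated counts, and accept if these sets form a cover of size at most $3Ck_0$. In the first case, this accepts with probability bounded away from zero. In the second case, it never accepts. Hence $\mathrm{NP}=\mathrm{RP}$. ∎
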